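\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,float}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\floatstyle{ruled}
\newfloat{mechanism}{tbhp}{lop}
\floatname{mechanism}{Mechanism}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\topl}{\mathrm{Top}_\ell}
\newcommand{\td}{\tilde d}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ball}{\mathsf{Ball}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\Pick}{\mathsf{Pick}}
\newcommand{\Count}{\mathsf{Count}}
\newcommand{\ld}{\mathrm{load}}
\newcommand{\host}{\mathrm{host}}
\newcommand{\parent}{\mathrm{parent}}

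\title{Metric Committee Election without Rankings:\\ Ball Queries and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In metric $k$-committee election, $n$ agents and $m$ candidates lie in an unknown metric space, and we seek $k$ candidates that minimize a norm of the agents' distances to their nearest winners. Rankings alone cannot give bounded distortion, so existing mechanisms supplement them with numerical value queries. Pulyassary and Swamy asked what can be done with \emph{ball queries}, which are approval ballots with a prescribed radius. We show that ball queries can replace the rankings as well as the values.

Suppose that the nonzero agent--candidate distances lie in a known range $[1,\Delta]$. We give a deterministic adaptive mechanism that asks each agent $O(\log\log\Delta+\ve^{-1}\log(2/\ve))$ ball queries and nothing else. With unrestricted computation, it has distortion $1+\ve$ for every $k$ and every monotone norm. The $\log\log\Delta$ term is necessary, even for randomized mechanisms that also know the rankings.

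We then turn to the total amount that an agent has to say. For every $k$ and every monotone symmetric norm, we obtain a (large) constant distortion deterministically from $O(\log m+\log\log\Delta)$ \emph{bits per agent}, independently of $n$ and $k$. A single ranking takes $\Theta(m\log m)$ bits. Our bound is optimal, up to a constant factor, for deterministic mechanisms in the worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of distortion~\cite{PR06,ABEPS18} asks how good a collective decision can be when the agents describe their preferences only in part. For a single winner in a metric space, very little description is needed. Kizilkaya and Kempe~\cite{KK22} obtain distortion $3$, the best possible for a deterministic ordinal rule~\cite{ABEPS18,GHS20}, by asking every agent to name two candidates.

Committees have appeared to be much more demanding. An instance of \emph{$k$-committee election} has a set $\C$ of $n$ agents, a set $A$ of $m$ candidates, and an unknown pseudometric $d$ on $\C\cup A$. A committee $S\subseteq A$ with $1\le|S|\le k$ costs agent $i$ the amount $d(i,S)=\min_{a\in S}d(i,a)$. We wish to minimize $f(d(\C,S))$, where $d(\C,S)$ is the vector of these costs and $f$ is a monotone norm. A central example is $\topl$, the sum of the $\ell$ largest costs, which is the egalitarian objective for $\ell=1$ and the utilitarian objective for $\ell=n$. The \emph{distortion} of a mechanism is the worst-case ratio between the cost of its committee and the optimum.

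For $k\ge3$, even complete rankings leave the distortion unbounded~\cite{CSV22}. Pulyassary and Swamy~\cite{PS25} showed that rankings together with $O(\log k\log n)$ \emph{value queries} per agent, each revealing one distance $d(i,a)$, give constant distortion for $\topl$. Such a mechanism asks for two things that people find hard to supply: a long ranking, and exact numbers. At the end of their paper, Pulyassary and Swamy propose a gentler question, the \emph{ball query}
\[
\Ball(i,r)=\{a\in A: d(i,a)\le r\}.
\]
They note that their black-box reduction can run on logarithmically many ball queries per agent once the optimum has been estimated, and they leave open how to find the right scale with few such queries. This suggests two questions. \emph{How many ball queries does a good committee require? And how much must an agent communicate altogether, once rankings are no longer treated as free?}

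\subsection{Our contributions}

We answer both questions, up to constant factors, for constant distortion. Our mechanisms are deterministic and adaptive, allow $A\ne\C$, and never see a ranking. Their queries depend on neither $k$ nor $f$, so one election serves all committee sizes and all the objectives covered. Whenever we count ball queries or bits, we assume that every agent--candidate distance lies in $\{0\}\cup[1,\Delta]$, for a known $\Delta\ge4$. Logarithms are to base $2$.

\begin{theorem}\label{thm:ball}
For every $\ve\in(0,1]$, there is a deterministic polynomial-time mechanism that asks each agent at most $3\log\log\Delta+O(\ve^{-1}\log(2/\ve))$ ball queries, and computes a pseudometric $\td\ge d$ on $\C\cup A$ with the following property:
\begin{equation}\label{eq:pointwise}
\text{for every $a\in A$ there is $a'\in A$ such that }\ \td(i,a')\le(1+\ve)\,d(i,a)\ \text{ for all $i\in\C$.}
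\end{equation}
Hence, for every $k$ and every monotone norm, a $\rho$-approximate committee for $\td$ has distortion at most $\rho(1+\ve)$.
\end{theorem}

Solving the $\td$-instance exactly gives distortion $1+\ve$, and any polynomial-time clustering algorithm may be used instead at the price of its approximation ratio. No estimate of the optimum is needed. If a $\mathrm{poly}(n)$-approximate estimate is available, as in the reduction of~\cite{PS25}, then $O(\log\log n)$ ball queries per agent suffice for fixed $\ve$ and any monotone symmetric norm (Remark~\ref{rem:estimate}). This is exponentially fewer than that reduction uses.

The answer to a ball query can be $m$ bits long. Our second result shows that constant distortion needs only very short answers.

\begin{theorem}\label{thm:bits}
There is a deterministic polynomial-time mechanism that asks each agent at most $17$ queries, each answered by one candidate or one number (see Section~\ref{sec:prelim}), and computes a clustering instance with the following property. For every $k$ and every monotone symmetric norm, a $\rho$-approximate solution to this instance is a committee of distortion at most $10^6\rho$. The answers of each agent can be encoded in $O(\log m+\log\log\Delta)$ bits.
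\end{theorem}

We have not tried to optimize the constant. One can take $\rho=1$ with unrestricted computation. In polynomial time, the algorithms of Chakrabarty and Swamy~\cite{CS19} give $\rho=5+\ve$ for $\topl$, and $\rho=O(1)$ for any monotone symmetric norm for which one can optimize linear functions over the unit ball. The mechanisms of~\cite{PS25} read $\Omega(k)$ values or ranking entries from some agent in the worst case. Theorem~\ref{thm:bits} shows that, apart from the $\log\log\Delta$ bits that fix the scale, a committee of any size requires the same order of communication per agent as the single-winner rule of~\cite{KK22}.

\begin{theorem}\label{thm:lower}
Let $n>k\ge4$, $m\ge2k$ and $\alpha\ge1$, and suppose that $L:=\lfloor\log_{5\alpha}\Delta\rfloor\ge1$. Fix any monotone symmetric norm.
\begin{enumerate}[(a),itemsep=0pt,topsep=2pt]
\item A mechanism that knows the rankings, asks at most $q$ ball queries per agent, and has expected distortion at most $\alpha$ must have $q\ge\frac14\log(L/2)$, even if it is randomized.
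\item A deterministic mechanism with distortion at most $\alpha$ must, on some instance, receive at least $\max\{\frac14\log(L/2),\log(m/2)\}$ bits from some agent, whatever questions it asks.
\end{enumerate}
\end{theorem}

Part (a) is tight along the whole tradeoff curve: for every $\alpha\ge2$, distortion $\alpha$ is achievable with $3\log(2+\log_\alpha\Delta)+O(1)$ ball queries per agent (Corollary~\ref{cor:tradeoff}). We also show that, for deterministic mechanisms, the dependence on $\ve$ in Theorem~\ref{thm:ball} is optimal up to the factor $\log(2/\ve)$, and that distortion below $3$ can require $\Omega(m)$ bits from an agent (Claim~\ref{clm:accuracy}). So the accuracy of Theorem~\ref{thm:ball} cannot be combined with the brevity of Theorem~\ref{thm:bits}. Table~\ref{tab} collects the upper bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
& \textbf{Elicited from each agent} & \textbf{Distortion} & \textbf{Objectives}\\
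\midrule
\cite{PS25}, randomized & a ranking and $O(\log k\log n)$ values & $O(1)$ & $\topl$\\
\midrule
Theorem~\ref{thm:ball} & $O(\log\log\Delta+\ve^{-1}\log(2/\ve))$ ball queries & $1+\ve$ & monotone norms\\
Corollary~\ref{cor:tradeoff} & $O(\log(2+\log_\alpha\Delta))$ ball queries & $\alpha\ge2$ & monotone norms\\
Theorem~\ref{thm:bits} & $O(\log m+\log\log\Delta)$ bits & $O(1)$ & monotone symmetric norms\\
\bottomrule
\end{tabular}
\caption{Upper bounds, with unrestricted computation. The last three rows use no rankings.}\label{tab}
\end{table}

\paragraph{Technical contributions and overview.}
There are $\log\Delta$ distance scales, and an agent's neighborhood may change at every one of them. Yet we can afford to question her at only a constant number of scales. The two mechanisms resolve this in the same way, and then use the outcome differently.

\begin{enumerate}[label=\arabic*.,leftmargin=*,itemsep=2pt]
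\item \textbf{A hierarchy with rotating speakers (Section~\ref{sec:hier}).}
We first move the agents to well-separated candidates, called sites, each of which has an agent who can answer on its behalf. We then merge the sites into larger and larger clusters. A cluster measures its distance to the other sites once, and is left alone until that scale is reached. The merging rule ensures that it then disappears within two steps. Every new cluster gets a new speaker from among its members, so nobody speaks for more than two clusters.

\item \textbf{Surveys (Section~\ref{sec:ball}).}
Each agent reports her distances finely in at most four narrow windows of scales, which the hierarchy selects. Some distances remain unknown. We show that if the distance from some agent to a candidate $a$ is badly overestimated, then every agent likes a certain site almost as much as $a$. Distances to sites are always estimated well.

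\item \textbf{Short answers (Section~\ref{sec:bits}).}
The reduction of~\cite{PS25} learns an approximation of the metric. This is impossible with short answers: by the standard high-girth counting argument (see~\cite{TZ05}), approximating all distances within a factor $\alpha$ takes $m^{1+\Omega(1/\alpha)}$ bits, even when $A=\C$. We show instead that the answers already given in Section~\ref{sec:hier} certify a low cost for \emph{some} committee close to any given one. The key is that a cluster passes its agents only to a cluster whose neighborhood is, up to a factor of $2$, at least as populous.
\end{enumerate}

\subsection{Related work}

The closest work is~\cite{PS25}. Burkhardt et al.~\cite{BCFRSS24} study clustering from rankings and a small \emph{total} number of value queries when $A=\C$. Fotakis, Gourv\`es and Patsilinakos~\cite{FGP24} treat the line, and Gadekar et al.~\cite{GGTT25} add fairness constraints. All of these take the rankings as given. We bound the burden on each agent, and our results do not subsume their bounds on the total number of queries. Pulyassary and Swamy~\cite{PS26} recently extended adaptive sampling to all monotone symmetric norms; it runs for $\Theta(k)$ iterations, each of which uses the current cost of every agent.

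For a single winner, Kempe~\cite{Kempe20} proved communication lower bounds for one-round rules, and Chen, Cheng and Wang~\cite{CCW26} trade rounds against communication. The metric distortion of approval ballots has been studied for a single winner~\cite{PSk19,AFJV24,FP26}. Latifian, Nilipour and Voudouris~\cite{LNV26} consider threshold approvals for committees in the welfare-maximization setting. In distributed computing, Bandyapadhyay et al.~\cite{BIPP17} obtain constant-factor approximations for $k$-median and $k$-center while learning only a small part of the metric, with bounds that are optimal up to polylogarithmic factors in their model.

Several classical ideas appear in our proofs. The construction of sites is the consolidation step of Charikar et al.~\cite{CGTS02}. Giving priority to heavy balls goes back to Charikar et al.~\cite{CKMN01} and Mettu and Plaxton~\cite{MP03}. Net hierarchies, and the approximation of a distance through clusters of proportionally small diameter, are standard in the study of spanners~\cite{GGN06,HM06}. So is assigning the internal nodes of a tree to distinct leaves~\cite{ADMSS95}.

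\section{Preliminaries}\label{sec:prelim}

A norm $f$ is \emph{monotone} if $f(x)\le f(y)$ whenever $0\le x\le y$, and \emph{symmetric} if it is invariant under permutations of the coordinates. We scale symmetric norms so that $f(1,0,\dots,0)=1$. We write $\OPT$ for the optimal cost when $k$ and $f$ are clear. We use the following consequence of the Hardy--Littlewood--P\'olya theory of majorization (see~\cite[Theorem 2.4]{PS26}).

\begin{fact}\label{fact:major}
Let $x,y\in\mathbb R^n_{\ge0}$. If $\topl(x)\le\gamma\,\topl(y)$ for all $\ell\in[n]$, then $f(x)\le\gamma f(y)$ for every monotone symmetric norm $f$.
\end{fact}

\paragraph{Short queries.}
Agent $i$ knows only her own distances $d(i,a)$, $a\in A$. We use three kinds of queries, and our guarantees hold for all valid answers.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item $\Dist(i,S)$, for nonempty $S\subseteq A$, returns a number $t$ with $d(i,S)\le t\le2d(i,S)$.
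\item $\Pick(i,S,r)$ returns a member of $S\cap\Ball(i,r)$, or reports that there is none.
\item $\Count(i,w,r)$, for weights $w:A\to\mathbb Z_{\ge0}$, returns a number between $W$ and $2W$, where $W=\sum_{a\in\Ball(i,r)}w_a$.
\end{itemize}
When we count bits, we count those sent by the agents. In a deterministic mechanism each query is a function of the earlier answers, so nothing else needs to be sent if the answers are public.

\begin{claim}\label{clm:sim}
A $\Pick$ or $\Count$ query can be answered by one ball query, or with $O(\log m)$ bits. A $\Dist$ query can be answered by $\log\log\Delta+O(1)$ ball queries, or with as many bits.
\end{claim}
\begin{proof}
For $\Dist$, use binary search to find the least $t\in\{0,1,2,4,\dots,2^{\lceil\log\Delta\rceil}\}$ with $S\cap\Ball(i,t)\ne\varnothing$. For $\Count$ with $W>0$, the agent names a heaviest candidate $a$ in her ball and the least integer $h\ge0$ with $W\le2^hw_a$. Then $h\le\lceil\log m\rceil$, and $2^hw_a$ is a valid answer. The other statements are immediate.
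\end{proof}

\section{Computing a hierarchy with $O(1)$ short queries per agent}\label{sec:hier}

\subsection{Sites and their delegates}

Candidates cannot be queried. Mechanism~\ref{mech:sites} therefore selects a set $P\subseteq A$ of \emph{sites}, assigns each agent $i$ a site $\pi(i)$, and gives each site $p$ a \emph{delegate} $u_p\in\C$.

\begin{mechanism}[ht]
\caption{\textsc{Sites}}\label{mech:sites}
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Set $t_i\leftarrow\Dist(i,A)$ for each $i\in\C$, and $P\leftarrow\varnothing$.
\item Scan the agents $i$ in non-decreasing order of $t_i$.
If $\Pick(i,P,4t_i)$ returns a site $p$, set $\pi(i)\leftarrow p$.
Otherwise let $p\leftarrow\Pick(i,A,t_i)$, add $p$ to $P$, and set $\pi(i)\leftarrow p$ and $u_p\leftarrow i$.
\item Set $w_p\leftarrow|\pi^{-1}(p)|$ for each $p\in P$.
\end{enumerate}
\end{mechanism}

\begin{lemma}\label{lem:sites}
For every agent $i$, we have $d(i,\pi(i))\le4t_i\le8d(i,A)$ and $t_{u_{\pi(i)}}\le t_i$. For distinct sites $p,q$, we have $d(p,q)>3t_{u_p}$ and $\frac23d(p,q)\le d(u_p,q)\le\frac43d(p,q)$.
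\end{lemma}
\begin{proof}
The first sentence holds by construction. Consider two sites $p',q'$, with $q'$ created later, and let $t=t_{u_{q'}}\ge t_{u_{p'}}$. Then $d(p',q')\ge d(u_{q'},p')-d(u_{q'},q')>4t-t=3t$. Thus $d(p,q)>3t_{u_p}\ge3d(u_p,p)$ whichever of $p,q$ was created first, and the triangle inequality gives the last statement.
\end{proof}

For $Q\subseteq P$ write $w(Q)=\sum_{p\in Q}w_p$. For $p\in P$ define
\[
B(p,r)=\{q\in P:d(p,q)\le r\},\qquad N(p,r)=\{p\}\cup\bigl(P\cap\Ball(u_p,4r/3)\bigr).
\]
By Lemma~\ref{lem:sites},
\begin{equation}\label{eq:fuzz}
B(p,r)\subseteq N(p,r)\subseteq B(p,2r).
\end{equation}
One short query to $u_p$ finds a member of a given set $Q\subseteq P\setminus\{p\}$ in $N(p,r)$, or shows that there is none. One short query estimates $w(N(p,r))$ within a factor of $2$, since $w_p$ is known. Finally, $\frac32\Dist(u_p,Q)$ lies between $d(p,Q)$ and $4d(p,Q)$.

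\subsection{Merging the sites}

Let $b=110$ and $r_j=b^j$ for $j\in\mathbb Z$. We build partitions $\Pi_j$ of $P$, each a coarsening of the previous one, whose parts we call \emph{clusters}. A set that belongs to several consecutive partitions counts as one cluster. Each cluster $X$ has a \emph{representative} $c_X\in X$, whose delegate is the \emph{speaker} of $X$ and answers all queries concerning $X$. When a cluster $X\ne P$ is created, one $\Dist$ query gives a number $g(X)>0$ with
\begin{equation}\label{eq:gap}
d(c_X,P\setminus X)\le g(X)\le4\,d(c_X,P\setminus X).
\end{equation}
Each $X\in\Pi_j$ also has a set $\ld_j(X)\subseteq P$, and these sets form a second partition of $P$. Clusters are merged according to proximity and loads according to weight. The loads will matter only in Section~\ref{sec:bits}.

Initially all clusters are singletons, each being its own load. If $|P|=1$ there is nothing more to do. Otherwise we run Mechanism~\ref{mech:step} for increasing $j$, until we reach a level $J$ with $\Pi_J=\{P\}$. A step in which no cluster is awake changes nothing and asks nothing. We may therefore regard all steps $j<J$ as executed, and skip the idle ones in an implementation. For $j\ge J$ we set $\Pi_j=\{P\}$ and $\ld_j(P)=P$.

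\begin{mechanism}[ht]
\caption{\textsc{Merge}: step $j$, which computes $\Pi_{j+1}$ from $\Pi_j$. Here $r=r_j$.}\label{mech:step}
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Call $X\in\Pi_j$ \emph{awake} if $g(X)\le108r$. Declare every other cluster a \emph{leader}.
\item For each awake $X$, obtain $\mu(X)$ with $w(N(c_X,3r))\le\mu(X)\le2w(N(c_X,3r))$.
\item\label{line:host} Scan the awake clusters $X$ in non-increasing order of $\mu(X)$. If $N(c_X,27r)$ contains the representative of an awake leader declared so far, let $\host(X)$ be one such leader. Otherwise declare $X$ a leader.
\item\label{line:parent} For each non-leader $X$: if $N(c_X,9r)$ contains the representative of an awake leader, let $\parent(X)$ be one such leader. Otherwise set $\parent(X)\leftarrow\host(X)$.
\item Each leader $Y$ is its own host and parent. Put into $\Pi_{j+1}$ the cluster $Y^+$, where
\[
Y^+=\bigcup_{X:\,\parent(X)=Y}X,\qquad \ld_{j+1}(Y^+)=\bigcup_{X:\,\host(X)=Y}\ld_j(X).
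\]
\item\label{line:rotate} If $Y^+\ne Y$, let $c_{Y^+}$ be a site of $Y^+$ that has never represented a non-singleton cluster, and obtain $g(Y^+)$ unless $Y^+=P$.
\end{enumerate}
\end{mechanism}

Line~\ref{line:rotate} can always be carried out. By induction, every cluster contains a site that has never represented a non-singleton cluster: a union of two or more clusters contains two such sites, and we use only one. The process ends, because for large $r$ all clusters are awake and line~\ref{line:host} declares a single leader.

\begin{lemma}\label{lem:hier}
For every $X\in\Pi_j$, the set $X\cup\ld_j(X)$ has diameter at most $r_j$. Moreover, the following hold in each step $j$, with $r=r_j$.
\begin{enumerate}[(a),itemsep=0pt,topsep=2pt]
\item For every leader $Y$, all of $Y^+\cup\ld_{j+1}(Y^+)$ is within distance $55r$ of $c_Y$.
\item The representatives of distinct leaders are more than $27r$ apart.
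\item For every leader $Y$, we have $B(c_Y,8r)\subseteq Y^+$.
\item If $X$ belongs to both $\Pi_j$ and $\Pi_{j+1}$, then $d(c_X,P\setminus X)>8r$.
\end{enumerate}
\end{lemma}
\begin{proof}
The diameter bound holds initially. Assume it for $\Pi_j$. If $Y$ is the host or parent of $X$, then $d(c_X,c_Y)\le54r$ by~\eqref{eq:fuzz}. This proves (a), and hence the diameter bound $110r=r_{j+1}$ for $\Pi_{j+1}$.

If $Y$ is not awake, then $d(c_Y,P\setminus Y)>27r$ by~\eqref{eq:gap}. Of two awake leaders, the later one did not find the earlier one in line~\ref{line:host}. Part (b) follows from~\eqref{eq:fuzz}.

For (c), let $q\in B(c_Y,8r)$ lie in a cluster $X\ne Y$ of $\Pi_j$. Then $d(c_X,c_Y)\le9r$. So $Y$ is awake, and $X$ is not a leader by (b). Thus line~\ref{line:parent} finds a leader $Y'$ for $X$, with $d(c_X,c_{Y'})\le18r$. Since $d(c_Y,c_{Y'})\le27r$, part (b) gives $Y'=Y$, so $q\in Y^+$.

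In (d), $X$ must be a leader with $X^+=X$, so the statement follows from (c).
\end{proof}

\begin{lemma}\label{lem:queries}
Each agent is the speaker of at most two clusters. Over the whole construction she answers at most three $\Dist$ queries, ten $\Pick$ queries and four $\Count$ queries.
\end{lemma}
\begin{proof}
An agent is the delegate of at most one site, and a site represents its singleton and at most one other cluster. If $X$ is awake in step $j$, then $d(c_X,P\setminus X)\le108r_j\le8r_{j+1}$. By Lemma~\ref{lem:hier}(d), $X\notin\Pi_{j+2}$. So a cluster is awake in at most two steps, each costing one $\Count$ and at most two $\Pick$ queries. It also costs at most one $\Dist$ query when it is created. Mechanism~\ref{mech:sites} adds one $\Dist$ and at most two $\Pick$ queries per agent.
\end{proof}

There are fewer than $2n$ clusters, so only $O(n)$ steps are not idle. We record the outcome in a graph $H$ on $P$. Two distinct sites are joined by an edge of length $r_j$, for the least $j$ such that both lie in $X\cup\ld_j(X)$ for some $X\in\Pi_j$. Let $d_H$ be the shortest-path metric of $H$. By Lemma~\ref{lem:hier}, $d_H\ge d$ on $P$.

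\section{Distortion $1+\ve$ from ball queries}\label{sec:ball}

Let $\delta=\ve/100$, $K=20/\delta$ and $\Lambda=2bK$. To \emph{survey} an agent $u$ at scale $s>0$ means to ask $\Ball(u,(1+\delta)^hs)$ for all integers $h$ with $|h|\le\lceil\log_{1+\delta}\Lambda\rceil$. This takes $O(\ve^{-1}\log(2/\ve))$ queries. If $d(u,a)\in[s/\Lambda,s\Lambda]$, then $a$ appears in a reported ball of radius at most $(1+\delta)d(u,a)$. A survey at scale $0$ does nothing.

\begin{mechanism}[ht]
\caption{\textsc{Survey}}\label{mech:survey}
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Run the construction of Section~\ref{sec:hier}, simulating its queries by Claim~\ref{clm:sim}.
\item\label{line:own} For each agent $i$, ask $\Ball(i,0)$ and survey $i$ at scale $t_i$.
\item\label{line:cluster} For each cluster $X\ne P$, survey its speaker at scale $r_j$, where $j$ is the last level with $X\in\Pi_j$.
\item\label{line:next} For each site $p$, let $v_1=u_p,v_2,\dots$ be the agents of $\pi^{-1}(p)$ in the order in which Mechanism~\ref{mech:sites} scanned them. Survey each $v_h$, except the last, at scale $t_{v_{h+1}}$.
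\item Return the shortest-path pseudometric $\td$ of the graph on $\C\cup A$ with the following edges: the edges of $H$; an edge $\{i,\pi(i)\}$ of length $4t_i$ for each agent $i$; an edge $\{i,a\}$ of length $r$ whenever $a$ was reported in $\Ball(i,r)$; and an edge $\{i,a\}$ of length $\Delta$ for all $i\in\C$, $a\in A$.
\end{enumerate}
\end{mechanism}

Every edge is at least as long as the true distance between its ends, so $\td\ge d$. Call a pair $(i,a)\in\C\times A$ \emph{accurate} if $\td(i,a)\le(1+24\delta)d(i,a)$. Pairs at distance $0$ are accurate by line~\ref{line:own}. The next claim lets a nearby agent answer in place of $i$.

\begin{claim}\label{clm:relay}
Let $D=d(i,a)>0$. Suppose that an agent $u$ with $\td(i,u)\le11\delta D$ was surveyed at a scale $s\in[\delta D/b,\,bKD]$. Then $(i,a)$ is accurate.
\end{claim}
\begin{proof}
We have $|d(u,a)-D|\le11\delta D$, so $d(u,a)\in[D/2,2D]\subseteq[s/\Lambda,s\Lambda]$. Therefore
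$\td(i,a)\le11\delta D+(1+\delta)(1+11\delta)D\le(1+24\delta)D$.
\end{proof}

\begin{lemma}\label{lem:accurate}
Let $D=d(i,a)>0$ and $p=\pi(i)$. The pair $(i,a)$ is accurate if any of the following holds:
\begin{enumerate}[(i),itemsep=0pt,topsep=2pt]
\item $t_i\ge\delta D$;
\item some site $q$ has $\delta D\le d(p,q)\le KD$;
\item some agent $v$ has $d(p,\pi(v))<\delta D$ and $\delta D<t_v\le KD$.
\end{enumerate}
In addition, every pair $(i,q)$ with $q\in P$ is accurate.
\end{lemma}
\begin{proof}
In case (i), $\delta D\le t_i\le2D$, so Claim~\ref{clm:relay} applies with $u=i$ and line~\ref{line:own}. In the other two cases we may assume that $t_i<\delta D$. Then
\begin{equation}\label{eq:delegate}
t_{u_{p'}}\le\delta D\quad\text{for every site $p'$ with }d(p,p')\le\delta D.
\end{equation}
Indeed, by Lemma~\ref{lem:sites}, $t_{u_{p'}}\le t_i$ if $p'=p$, and $t_{u_{p'}}<d(p,p')/3$ otherwise.

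\emph{Case (ii).} Choose $j$ with $r_j<\delta D\le r_{j+1}$, and let $X\in\Pi_j$ contain $p$. Since $X$ has diameter at most $r_j$, we have $q\notin X$. Let $j^*\ge j$ be the last level at which $X$ is a cluster, and let $u$ be its speaker, who was surveyed at scale $r_{j^*}\ge\delta D/b$. If $j^*=j$, then $r_{j^*}<\delta D$. If $j^*>j$, then Lemma~\ref{lem:hier}(d), applied to step $j^*-1$, gives $8r_{j^*-1}<d(c_X,q)\le2KD$. In both cases $r_{j^*}\le bKD$. By~\eqref{eq:delegate},
\[
\td(i,u)\le4t_i+d_H(p,c_X)+4t_u\le9\delta D,
\]
so Claim~\ref{clm:relay} applies.

\emph{Sites.} Suppose that $a$ is a site and (i) fails. Then $|d(p,a)-D|\le4\delta D$, so (ii) holds with $q=a$. This proves the last sentence of the lemma, using only cases (i) and (ii).

\emph{Case (iii).} Let $p'=\pi(v)$, and list $\pi^{-1}(p')$ as $v_1,v_2,\dots$ as in line~\ref{line:next}. By~\eqref{eq:delegate}, $t_{v_1}\le\delta D$. Let $v_h$ be the last agent in the list with $t_{v_h}\le\delta D$. Agent $v$ comes later in the list, so $v_{h+1}$ exists and $\delta D<t_{v_{h+1}}\le t_v\le KD$. Agent $v_h$ was surveyed at this scale. Since $d(i,p')\le5\delta D$ and $(i,p')$ is accurate,
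\[
\td(i,v_h)\le(1+24\delta)\cdot5\delta D+4\delta D\le11\delta D.
\]
So Claim~\ref{clm:relay} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Fix $a\in A$. If all pairs $(i,a)$ are accurate, take $a'=a$. Otherwise let $(i,a)$ be inaccurate, and put $D=d(i,a)>0$ and $p=\pi(i)$. All three conditions of Lemma~\ref{lem:accurate} fail. In particular, $d(i,p)\le4\delta D$ and $d(p,a)\le2D$. We claim that
\begin{equation}\label{eq:dominate}
d(v,p)\le(1+\delta)\,d(v,a)\qquad\text{for every agent }v.
\end{equation}
Because (ii) and (iii) fail, each agent $v$ falls into one of two cases.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item \emph{$d(p,\pi(v))<\delta D$ and $t_v\le\delta D$.} Then $d(v,p)\le5\delta D$, whereas $d(v,a)\ge D-9\delta D\ge5\delta D$.
\item \emph{$d(p,\pi(v))>KD$ or $t_v>KD$.} We have $t_v\le2d(v,a)$, and
$d(p,\pi(v))\le2D+d(v,a)+4t_v\le2D+9d(v,a)$.
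Either way, $d(v,a)\ge(K-2)D/9\ge2D/\delta$. Hence $d(v,p)\le d(v,a)+2D\le(1+\delta)d(v,a)$.
\end{itemize}
This proves~\eqref{eq:dominate}. All pairs $(v,p)$ are accurate, and $(1+24\delta)(1+\delta)\le1+\ve$. So~\eqref{eq:pointwise} holds with $a'=p$.

Now replace each member $a$ of an optimal committee by $a'$. The result has at most $k$ members, and its $\td$-cost is at most $(1+\ve)\OPT$ by monotonicity. A $\rho$-approximate committee for $\td$ thus has $\td$-cost at most $\rho(1+\ve)\OPT$, and its true cost is no larger.

\medskip\noindent\emph{Query complexity.}
By Lemma~\ref{lem:queries} and Claim~\ref{clm:sim}, the hierarchy costs $3\log\log\Delta+O(1)$ ball queries per agent. Each agent is surveyed at most once in line~\ref{line:own}, twice in line~\ref{line:cluster}, and once in line~\ref{line:next}.
\end{proof}

The proof uses only that $f$ is monotone and positively homogeneous. It therefore also covers, for example, the median cost and objectives that discard a given number of outliers. Since~\eqref{eq:pointwise} holds agent by agent, we also get the full tradeoff between queries and distortion.

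\begin{corollary}\label{cor:tradeoff}
For every $\alpha\ge2$, there is a deterministic mechanism that asks each agent at most $3\log(2+\log_\alpha\Delta)+O(1)$ ball queries and, with unrestricted computation, has distortion at most $\alpha$ for every $k$ and every monotone norm.
\end{corollary}
\begin{proof}
Let $\theta=1/\log\alpha\le1$. Then $d^\theta$ is a pseudometric whose balls are balls of $d$, and its nonzero agent--candidate distances lie in $[1,2^{\log_\alpha\Delta}]$. Apply Theorem~\ref{thm:ball} to $d^\theta$ with $\ve=1$. The function $\td^{1/\theta}$ is at least $d$, and satisfies~\eqref{eq:pointwise} with $2^{1/\theta}=\alpha$ in place of $1+\ve$. Choose an optimal committee for it.
\end{proof}

\begin{remark}\label{rem:estimate}
Fix $k$ and a monotone symmetric norm, and suppose that we know $U$ with $0<\OPT\le U\le n^c\OPT$, where $c$ is a constant. Then no bound $\Delta$ is needed. For distinct points put $d'=\min\{\max\{d,\ve U/n^{c+1}\},5U\}$, treating agents and candidates as distinct. This is a metric, and a ball query for $d'$ needs at most one ball query for $d$. The optimum under $d'$ is at most $(1+\ve)\OPT$. So Theorem~\ref{thm:ball}, applied to a rescaling of $d'$, yields a committee of $d'$-cost at most $(1+\ve)^2\OPT<5U$. No agent's cost is then truncated from above, so the true cost is also at most $(1+\ve)^2\OPT$. For fixed $\ve$, this takes $O(\log\log n)$ ball queries per agent.
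\end{remark}

\section{Constant-factor distortion from $O(\log m+\log\log\Delta)$ bits per agent}\label{sec:bits}

The mechanism of Theorem~\ref{thm:bits} asks only the queries of Section~\ref{sec:hier}. It returns the instance on the metric $(P,d_H)$ in which agent $i$ is placed at $\pi(i)$. Individual distances in $d_H$ may be far too large. The following lemma shows that we can avoid relying on them.

\begin{lemma}\label{lem:tail}
Let $O\subseteq P$ be nonempty, and let $U_j=w(\{p:d(p,O)>r_j\})$. There is a nonempty $S\subseteq P$ with $|S|\le|O|$ such that, for every $j\in\mathbb Z$,
\[
w\bigl(\{p:d_H(p,S)>r_{j+1}\}\bigr)\le3\sum_{h\ge j}3^{h-j}U_h .
\]
\end{lemma}

We defer the proof to Section~\ref{sec:tail}, and first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $S^*$ be an optimal committee. Obtain $O$ by replacing each member of $S^*$ by a nearest site. By the triangle inequality and Lemma~\ref{lem:sites},
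\begin{equation}\label{eq:project}
y_i:=d(\pi(i),O)\le2d(\pi(i),S^*)\le18\,d(i,S^*)\qquad\text{for all }i\in\C.
\end{equation}
Let $S$ be given by Lemma~\ref{lem:tail}, and put $x_i=d_H(\pi(i),S)$. Note that $U_j=|\{i:y_i>r_j\}|$.

Fix $\ell\in[n]$ and let $T=\topl(y)$. If $T=0$, then all $U_j$ vanish and $x=0$. Otherwise choose $z\in\mathbb Z$ with $r_{z-1}<T/\ell\le r_z$. Fewer than $\ell$ entries of $y$ exceed $r_z$, so
\[
\sum_{h\ge z}r_hU_h=\sum_{i}\ \sum_{h\ge z:\,r_h<y_i}r_h\le\frac b{b-1}\sum_{i:\,y_i>r_z}y_i\le\frac b{b-1}\,T.
\]
Every $x_i$ is at most $r_{z+1}+\sum_{j\ge z}r_{j+2}\cdot\mathbf 1[x_i>r_{j+1}]$. Lemma~\ref{lem:tail} now gives
\begin{align*}
\topl(x)&\le\ell r_{z+1}+3b^2\sum_{j\ge z}r_j\sum_{h\ge j}3^{h-j}U_h
\le b^2T+\frac{3b^3}{b-3}\sum_{h\ge z}r_hU_h\\
&\le b^2\Bigl(1+\frac{3b^2}{(b-3)(b-1)}\Bigr)T\le5\cdot10^4\cdot T.
\end{align*}
By Fact~\ref{fact:major} and~\eqref{eq:project}, $f(x)\le9\cdot10^5\cdot\OPT$. So the returned instance has a solution of at most this cost.

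Let $S'\subseteq P$ be a $\rho$-approximate solution to that instance. For every agent, $d(i,S')\le8d(i,S^*)+d_H(\pi(i),S')$. Hence $f(d(\C,S'))\le(8+9\cdot10^5\rho)\OPT\le10^6\rho\cdot\OPT$.

\medskip\noindent\emph{Query complexity.}
By Lemma~\ref{lem:queries}, each agent answers at most $17$ short queries. By Claim~\ref{clm:sim}, these take $O(\log m+\log\log\Delta)$ bits.
\end{proof}

\subsection{Analysis of the hierarchy: Proof of Lemma~\ref{lem:tail}}\label{sec:tail}

We first give an outline. We go down the hierarchy, keeping a set of active centers, initially all of $O$. A leader with an active center nearby serves its whole load. A leader without one may still carry sites that are close to an active center. In that case we retire one such center and move it to the leader. The sites near the retired center may now be served badly. But by line~\ref{line:host} of Mechanism~\ref{mech:step}, their weight is at most twice the weight around the leader, and that weight was far from all active centers already.

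\paragraph{Constructing $S$.}
Set $O_J=O$. For $j=J-1,J-2,\dots$, we define $O_j\subseteq O_{j+1}$ as follows, writing $r=r_j$. A center $o\in O_{j+1}$ \emph{guards} a leader $Y$ of step $j$ if $d(o,c_Y)\le7r$. A leader with no guard is \emph{exposed}. Form a bipartite graph between the centers of $O_{j+1}$ that guard no leader and the exposed leaders, joining $o$ to $Y$ if
\[
B(o,r)\cap\ld_{j+1}(Y^+)\ne\varnothing.
\]
Take a maximal matching in this graph. For each matched pair $(o,Y)$, we \emph{retire} $o$ in step $j$ and set $\sigma(o)=c_Y$. Let $O_j$ consist of the other centers of $O_{j+1}$. For a center that is never retired, set $\sigma(o)=o$. Finally, let $S=\sigma(O)$.

If $o$ is retired in step $h$, then $d(o,\sigma(o))\le56r_h\le r_{h+1}$ by Lemma~\ref{lem:hier}(a). A center of $O_j$ can only be retired in a step $h<j$. Therefore
\begin{equation}\label{eq:move}
d(o,\sigma(o))\le r_j\qquad\text{for all }o\in O_j.
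\end{equation}

\begin{claim}\label{clm:served}
Let $j<J$. If $d(p,O_j)\le r_j$, then $d_H(p,S)\le r_{j+1}$.
\end{claim}
\begin{proof}
Write $r=r_j$. Suppose that $o'$ guards a leader $Y$ in step $j$. Then $o'$ is not matched, so $o'\in O_j$. By~\eqref{eq:move}, $d(\sigma(o'),c_Y)\le8r$, and so $\sigma(o')\in Y^+$ by Lemma~\ref{lem:hier}(c). Thus $S$ meets $Y^+$ for every guarded leader $Y$. It also meets $Y^+$ for every matched leader $Y$, since $c_Y\in Y^+$.

Now let $o\in O_j$ satisfy $d(p,o)\le r$. If $o$ guards a leader $Y$, then $p\in B(c_Y,8r)\subseteq Y^+$. Otherwise let $Y$ be the leader with $p\in\ld_{j+1}(Y^+)$. If $Y$ is exposed, then it is adjacent to the unmatched center $o$, so it is matched by maximality. In every case we have found a leader $Y$ such that $p\in Y^+\cup\ld_{j+1}(Y^+)$ and $S$ meets $Y^+$. The claim follows from the definition of $H$.
\end{proof}

\begin{claim}\label{clm:charge}
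Let $j<J$ and $G_j=w(\{p:d(p,O_{j+1})>r_j\})$. The sum of $w(B(o,r_j))$ over the centers $o$ retired in step $j$ is at most $2G_j$.
\end{claim}
\begin{proof}
Write $r=r_j$, and let $(o,Y)$ be a matched pair. There are $X\in\Pi_j$ with $\host(X)=Y$ and a site $p\in B(o,r)\cap\ld_j(X)$. By Lemma~\ref{lem:hier}, $d(o,c_X)\le2r$. Since $Y$ is exposed, $X\ne Y$. So both clusters are awake, and $Y$ was scanned before $X$ in line~\ref{line:host}. As $B(o,r)\subseteq B(c_X,3r)\subseteq N(c_X,3r)$, we get
\[
w(B(o,r))\le\mu(X)\le\mu(Y)\le2w(N(c_Y,3r))\le2w(B(c_Y,6r)).
\]
The balls $B(c_Y,6r)$ of distinct leaders are disjoint by Lemma~\ref{lem:hier}(b). When $Y$ is exposed, every site in $B(c_Y,6r)$ is at distance more than $r$ from $O_{j+1}$. Summing over the matched pairs proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For $j\ge J$ the left-hand side is zero, since $d_H\le r_J$ on $P$. For $j\le J$, let $Z_j$ be the sum of $w(B(o,r_h))$ over all $h\ge j$ and all centers $o$ retired in step $h$. Thus $Z_J=0$.

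Let $j<J$. A site within distance $r_j$ of $O$ but not of $O_{j+1}$ lies in $B(o,r_h)$ for some center $o$ retired in a step $h>j$. Hence $G_j\le U_j+Z_{j+1}$. By Claim~\ref{clm:charge},
\[
Z_j\le Z_{j+1}+2G_j\le3Z_{j+1}+2U_j,\qquad\text{and so}\qquad Z_j\le2\sum_{h\ge j}3^{h-j}U_h .
\]
In the same way, the sites at distance more than $r_j$ from $O_j$ have weight at most $U_j+Z_j$. By Claim~\ref{clm:served}, they include all sites $p$ with $d_H(p,S)>r_{j+1}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

To count bits, we view a deterministic mechanism as a protocol tree. At each node a specified agent sends one bit, which may be any function of her own distances.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We adapt the two-pairs instance that shows that rankings do not suffice~\cite{CSV22,PS25}. For $x,y\in[1,\Delta]$, the instance $I(x,y)$ has $k+1$ locations. Two of them form a pair at distance $x$, two others form a pair at distance $y$, and all remaining distances between locations equal $\Delta$. Each of these four locations holds one agent and one candidate. The other agents and candidates are spread over the other $k-3$ locations, with at least one agent and one candidate at each.

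One fixed profile of rankings is consistent with all these instances. Only the two agents of the first pair have distances that depend on $x$, and only the two agents of the second pair have distances that depend on $y$. The optimum is $\min\{x,y\}$. Every committee omits some location, and it then costs at least $x$, $y$ or $\Delta$, according to whether that location is in the first pair, the second pair, or neither. Let $\beta=5\alpha$.

\medskip\noindent\emph{Part (a).}
Choose $s$ uniformly from $\{0,\dots,L-1\}$, and let $(x,y)$ be $(\beta^s,\beta^{s+1})$ or $(\beta^{s+1},\beta^s)$ with equal probability. Fix the random bits of the mechanism. A ball query of radius $r$ to one of the four special agents reveals only whether $x\le r$, or whether $y\le r$. Queries to other agents reveal nothing. So the decision tree has fewer than $2^{4q}$ branching nodes.

Suppose that $2^{4q}\le L/2$. Then, for at least half of the values of $s$, no branching node has its radius in $[\beta^s,\beta^{s+1})$. For such an $s$, the two instances lead to the same committee, which costs at least $\beta\cdot\OPT$ on one of them. The expected ratio is therefore at least $\beta/4>\alpha$. This remains true after averaging over the random bits, a contradiction.

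\medskip\noindent\emph{Part (b).}
Consider the instances $I(\beta^{2s},\beta^{2s+1})$ for integers $s\ge0$ with $2s+1\le L$. There are at least $L/2$ of them. On each, the committee must omit a location of the first pair. If two of them, with indices $s<s'$, had the same transcript, then $I(\beta^{2s'},\beta^{2s+1})$ would have that transcript too. The ratio on this instance would be at least $\beta>\alpha$. So the transcripts are distinct. If every agent sends at most $q$ bits, at most $2^{4q}$ transcripts occur on these instances, and so $q\ge\frac14\log(L/2)$.

For the second bound, place the $m$ candidates at mutual distance $1$. Put $n-1$ agents on $k-1$ fixed candidates, with at least one agent on each, and put the last agent on one of the other $m-k+1$ candidates. Exactly one committee has cost $0$, and a mechanism of bounded distortion must output it. So the last agent must send at least $\log(m-k+1)\ge\log(m/2)$ bits on some instance.
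\end{proof}

The last claim concerns accuracy, and needs only two agents and one winner.

\begin{claim}\label{clm:accuracy}
Let $n=2$ and $k=1$, and consider deterministic mechanisms in the worst case.
\begin{enumerate}[(a),itemsep=0pt,topsep=2pt]
\item For the utilitarian objective and $m=\Theta(1/\ve)$ candidates, distortion $1+\ve$ requires $\Omega(1/\ve)$ ball queries to some agent as $\ve\to0$, even if the rankings are known.
\item For the egalitarian objective, distortion less than $3$ requires $\Omega(m)$ bits from some agent.
\end{enumerate}
\end{claim}
\begin{proof}
Any assignment of agent--candidate distances in $[1,3]$ extends to a metric by taking shortest paths.

(a) Let $m$ be the largest integer with $6m+1<1/\ve$. For $h\in[m]$ set $d(1,a_h)=2m+2h$ and $d(2,a_h)=4m+2-2h$. Then decrease $d(1,a_{h^*})$ by $1$ for a hidden index $h^*$. After division by $2m$, all distances lie in $[1,2]$. The rankings do not depend on $h^*$. Since $(6m+2)/(6m+1)>1+\ve$, the mechanism must output $a_{h^*}$. Answer its queries as if no distance had been decreased. Each answer excludes at most one value of $h^*$, so $m-1$ queries to agent $1$ are needed.

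(b) Let agent $i\in\{1,2\}$ be at distance $1$ from the candidates in a private set $A_i$, and at distance $3$ from the others. If $A_1\cap A_2\ne\varnothing$, then the winner must lie in this intersection. Two further bits therefore decide set disjointness, which requires $\Omega(m)$ bits~\cite{KN97}.
\end{proof}

\section{Conclusions}

Good committees can be elected without rankings. When the nonzero distances lie in a known range $[1,\Delta]$, the worst-case cost per agent of constant distortion is $\Theta(\log\log\Delta)$ ball queries. For deterministic mechanisms and monotone symmetric norms, it is $\Theta(\log m+\log\log\Delta)$ bits. The ball-query bound holds even for distortion $1+\ve$, for any fixed $\ve>0$.

Three questions remain. Our mechanisms question the agents one after another, and we do not know how few simultaneous rounds would suffice. The best distortion achievable with $O(\log m+\log\log\Delta)$ bits per agent for all monotone symmetric norms lies between $3$ and $10^6$, and we expect it to be much closer to the lower end. Finally, $\Count$ is the only one of our short queries that an agent cannot answer by naming her favorite in a set and its distance. Do $O(1)$ queries of that simpler kind suffice for constant distortion?

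\end{document}
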